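\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{pro}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathfrak{i}}
\newcommand{\Hs}{\mathbf{H}_s}
\newcommand{\On}{\mathbf{O}_\nu}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{\underline{#1}}\ }

\title{Testing the convolution model when the noise is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

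\begin{document}
\maketitle

\begin{abstract}
Deconvolution methods, such as those that estimate the percentage of positive cells in flow
cytometry, assume that the density $h$ of a treated population is the density $g$ of a control
population convolved with some probability measure. We study how well this assumption can be
tested from one sample of each population, when both $g$ and the mixing measure are unknown.
For bounded densities of Sobolev regularity $s$, on $\RR^d$ or on the torus, we build a test
that uses neither $g$ nor $s$. Up to logarithmic factors, it detects any $\mathbb{L}^2$ distance
to the model larger than $n^{-2s/(4s+d)}+\sqrt{D_n(g)/n}$, where $D_n(g)$ is an explicit
effective number of frequencies of $g$. No lower bound on the characteristic function of the
noise is needed. We then show that this rate cannot be improved, even by a test that knows $g$,
when the Sobolev radius of the alternatives is large enough. On the torus this holds, up to a
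factor $n^{o(1)}$, for every noise density of regularity $s$ bounded away from zero and infinity.
On the real line it holds, up to logarithms, for Gaussian noise and for a class of ordinary
smooth noises that contains the Laplace and the bounded Gamma densities. The worst-case rate on
the torus has a phase transition at $s=d/2$ and is always polynomially faster than the rate of
density estimation. The procedure relies on a convex relaxation. It also estimates the distance
to the model and gives a confidence bound on the percentage of positive cells.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
A flow cytometry experiment produces two samples: the fluorescence $U$ of unstained cells, and
the fluorescence $Z$ of cells exposed to an antibody. Costa, Gadat, Gonnord and Risser
\cite{CGGR} describe them by the atomic deconvolution model of \cite{vanes1,vanes2}:
\begin{equation}\label{eq:atomic}
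Z=U+AX,\qquad U,A,X\text{ independent},\qquad \PP(A=0)=1-\PP(A=1)=p .
\end{equation}
They estimate adaptively the proportion $p$ of negative cells and the density $f$ of $X$.

Their application to lymphocytes leaves a question open. The fitted density does not reproduce
the shape of the observed histogram. Moreover, the estimate $\hat p=0.31$ conflicts with a simple
count. They report that $85\%$ of the stained cells exceed the $95\%$ quantile of the unstained
ones. Model \eqref{eq:atomic} leaves a proportion at least $0.95\,p$ below that quantile, so
$p\le0.16$ up to sampling error. Is the estimator at fault, or the model? Independence is a
strong assumption, since a large cell may have both more natural fluorescence and more markers.
The same assumption underlies the deconvolution of treatment effects in econometrics \cite{HSC}.

A poor fit cannot settle the question, because deconvolution estimators converge slowly even
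when the model is right. Our objective is to test the model itself, with the noise known only
through the calibration sample, and to find the smallest violation that can be detected.

\subsection{Model}\label{sec:model}
Let $\GG$ be $\RR^d$ or the torus $\TT^d=\RR^d/\ZZ^d$, where $d$ is the number of channels. We
observe two independent i.i.d.\ samples in $\GG$:
\begin{itemize}
\item a control sample $U_1,\dots,U_{2n}$ with an \textbf{unknown} bounded density $g$;
\item a treated sample $Z_1,\dots,Z_{2n}$ with an \textbf{unknown} bounded density $h$.
\end{itemize}
The pair $(g,h)$ is compatible with an additive independent effect if and only if
\begin{equation}\label{eq:null}
H_0:\qquad h=g*\mu\quad\text{for some probability measure }\mu .
\end{equation}
We measure the departure from the model by
\[
\Delta(g,h):=\inf_{\mu}\|h-g*\mu\|_2 ,
\]
where $\mu$ ranges over probability measures. Taking a vague limit of a minimizing sequence shows
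that $\Delta(g,h)=0$ if and only if $H_0$ holds. Model \eqref{eq:atomic} corresponds to
$\mu=p\delta_0+(1-p)f$. When $p$ and $f$ are unrestricted, the resulting densities $g*\mu$ are
dense in $H_0$, both in $\mathbb{L}^1$ and in $\mathbb{L}^2$. Testing \eqref{eq:atomic} and
testing \eqref{eq:null} are therefore the same problem.

\subsection{Testing in convolution models}
The deconvolution literature takes \eqref{eq:null} for granted, whether the noise is known
\cite{Fan} or estimated from a second sample \cite{Neumann,Johannes}. So do the existing
goodness-of-fit tests. They examine a hypothesis on the signal \emph{inside} the model, with a
known operator \cite{Butucea,BDL} or a noisy one \cite{MS}. We know of no minimax result for the
hypothesis \eqref{eq:null}.

Three earlier problems are close to ours. Prescribing $\mu=\delta_0$ gives the two-sample problem,
with Ingster's rate $n^{-2s/(4s+d)}$ \cite{Ingster}. Allowing one unknown translation
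$\mu=\delta_x$ gives the curve registration test, which costs a logarithm in the Gaussian sequence
model \cite{Collier}. Finally, Juditsky and Nemirovski \cite{JN02} showed that testing the
positivity, monotonicity or convexity of a smooth signal in white noise is almost as hard as
estimating it. Our lower bounds use the moment matching method of \cite{JN02,LNS}.

Two difficulties are specific to \eqref{eq:null}. The hypothesis is bilinear in two
infinite-dimensional unknowns, so the natural unbiased contrast is not convex. In addition, the
geometry of the set $\{g*\mu\}$ depends on the whole spectrum of $g$, which may have gaps and
need not be monotone.

\subsection{Main assumptions}
We write $\Phi_\mu(t):=\int e^{2\pi\ii t\cdot x}\mu(dx)$. The frequency $t$ belongs to $\RR^d$
with the Lebesgue measure, or to $\ZZ^d$ with the counting measure. In both cases this measure is
written $dt$, and $|V|$ is the measure of a set $V$. We set $L:=\lceil\log n\rceil$. The positive
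constants $c$ and $C$ do not depend on $n$ and may change from line to line.

\medskip\noindent
$\bullet$ For $s>0$ and $R\ge2$, the set $\Hs(R)$ contains the probability densities $h$ such that
\[
\|h\|_\infty\le R\qquad\text{and}\qquad\int|t|^{2s}|\Phi_h(t)|^2dt\le R^2 .
\]
If $g\in\Hs(R)$, then every $g*\mu$ is in $\Hs(R)$. Regularity is thus imposed on the observed
densities, and never on $\mu$.

\medskip\noindent
$\bullet$ For $\nu>1/2$, the set $\On$ contains the densities $g$ on $\RR$ such that, for some
$A_0,A_1>0$,
\[
A_0\le(1+|t|)^{\nu}|\Phi_g(t)|\le A_1,\qquad(1+|t|)^{\nu}|\Phi_g'(t)|\le A_1,\qquad
(1+x^2)g(x)\le A_1 .
\]
This is the ordinary smooth class of \cite{CGGR,vanes2} with a tail condition added. It contains
the Laplace density ($\nu=2$) and the Gamma densities of shape $\nu\ge1$. It is used only in
Theorem \ref{theo:line}.

\medskip\noindent
$\bullet$ The \emph{effective number of frequencies} of $g$ is
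\begin{equation}\label{eq:D}
D_n(g):=\min\Big\{D\in\mathbb{N}^*:\ E_g(D)\le\frac{D}{\sqrt n}\Big\},\qquad
E_g(D)^2:=\inf_{|V|\le D}\int_{V^c}|\Phi_g(t)|^2dt .
\end{equation}
The infimum is attained by keeping the largest values of $|\Phi_g|$. Our rate is
\[
r_n(g):=n^{-2s/(4s+d)}+\sqrt{D_n(g)/n}.
\]

\noindent
$\bullet$ The \emph{separation radius} $\rho_n^*(g)$ is the infimum of the $\rho>0$ for which some
test, \textbf{which may use $g$}, satisfies
\[
\sup_{\mu}\PP_{g*\mu}(\text{reject})+
\sup_{h\in\Hs(R):\ \Delta(g,h)\ge\rho}\PP_h(\text{accept})\le\frac12 .
\]

\subsection{Main results}
In Section \ref{sec:upper} we define a number $\hat\Delta_n$ and a probability measure
$\hat\mu_n$ from the two samples alone. They do not depend on $g$, $s$ or $R$. The test rejects
$H_0$ when $\hat\Delta_n>0$.

\begin{theo}[Adaptive test with unknown noise]\label{theo:upper}
Let $\GG=\RR^d$ or $\TT^d$, let $g$ and $h$ be densities bounded by $R$, and let $n\ge n_0(R,d)$.
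With probability at least $1-1/n$, we have $\hat\Delta_n\le\Delta(g,h)$. If in addition
$g,h\in\Hs(R)$, then on the same event
\[
\hat\Delta_n\le\Delta(g,h)\le\|h-g*\hat\mu_n\|_2\le\hat\Delta_n+C(R,s,d)\,L^{3/2}\,r_n(g).
\]
In particular, the test has level $1/n$ for every noise bounded by $R$. For $g,h\in\Hs(R)$, its
power is at least $1-1/n$ as soon as $\Delta(g,h)>C(R,s,d)L^{3/2}r_n(g)$.
\end{theo}

No moment condition is needed, and $\Phi_g$ may vanish, so $\mu$ need not even be identifiable.
The next two results show that knowing $g$ would not give a better rate. They also bound from
below the error of any estimator of $\Delta(g,h)$, since such an estimator yields a test.

\begin{theo}[Optimality on $\RR^d$]\label{theo:line}
Let $\GG=\RR^d$ and $g\in\Hs(R_0)$. For $R$ and $n$ large enough, and a constant $c>0$ depending
on $g$ and $s$:
\begin{itemize}
\item[(i)] $\rho_n^*(g)\ge c\,n^{-2s/(4s+d)}$;
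\item[(ii)] if $d=1$ and $g\in\On$, then also $\rho_n^*(g)\ge c\,L^{-2}n^{-\nu/(2\nu+1)}$.
\end{itemize}
\end{theo}

For $g\in\On$ we have $D_n(g)\asymp n^{1/(2\nu+1)}$. For $s<\nu-1/2$ and up to logarithms, the
optimal radius is therefore
\[
n^{-2s/(4s+1)}\quad\text{if }\nu\ge2s,\qquad\qquad n^{-\nu/(2\nu+1)}\quad\text{if }\nu\le2s .
\]
For Gaussian noise, $D_n(g)$ is at most a power of $\log n$, and (i) already matches Theorem
\ref{theo:upper}. A smoother noise makes $\mu$ harder to estimate, but it makes the model easier
to refute.

On the torus we determine the rate with no assumption on the shape of the spectrum.

\begin{theo}[Optimality for every noise bounded away from zero]\label{theo:torus}
Let $\GG=\TT^d$ and $R_0\ge2$. There are constants $C,R_1,n_1$, depending only on $(R_0,s,d)$,
such that for $R\ge R_1$, $n\ge n_1$ and every $g\in\Hs(R_0)$ with $g\ge1/R_0$,
\[
\rho_n^*(g)\ge r_n(g)\,\exp\Big(-C\sqrt{\log n\,\log\log n}\Big).
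\]
\end{theo}

Up to a factor $n^{o(1)}$, the difficulty of the test for such a noise thus depends only on the
decreasing rearrangement of $|\Phi_g|$. The phases and the positions of the frequencies play no
role, and one test is optimal for all these noises at once.

\begin{cor}[Worst case on the torus]\label{cor:worst}
Let $\GG=\TT^d$, $R_0\ge2$, and let $R$ and $n$ be large enough. Then
\[
c\,L^{-7}n^{-\alpha}\le\sup_{g\in\Hs(R_0)}\rho_n^*(g)\le C\,L^{3/2}n^{-\alpha},\qquad
\alpha:=\begin{cases}\dfrac{2s}{4s+d}&\text{if }s\le d/2,\\[3mm]
\dfrac{2s+d}{4s+4d}&\text{if }s\ge d/2,\end{cases}
\]
and the upper bound is attained without knowing $g$.
\end{cor}

We always have $\alpha>s/(2s+d)$. The model can therefore be tested, and the distance $\Delta$
estimated, polynomially faster than the minimax rate for estimating $g$ or $h$. We do not
determine the exact logarithmic factors, and we have no analogue of Theorem \ref{theo:torus} on
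$\RR^d$. The penalty used below is asymptotic and has not been tuned on data.

Section \ref{sec:upper} builds the procedure and proves Theorem \ref{theo:upper}. Section
\ref{sec:lower} proves the lower bounds. Technical lemmas are gathered in Appendix \ref{sec:app}.

\section{Estimation of the distance $\Delta$}\label{sec:upper}

\subsection{Non adaptive approach}
We split each sample into two halves of size $n$. Their empirical characteristic functions are
$\hat\Phi_U,\hat\Phi_U'$ and $\hat\Phi_Z,\hat\Phi_Z'$. For a cut-off $T\ge1$, let
$B_T:=\{t:|t|_\infty\le T\}$.

Expanding $\int_{B_T}|\Phi_h-\Phi_g\Phi_\mu|^2$ produces the term $|\Phi_g|^2|\Phi_\mu|^2$. An
unbiased estimate of $|\Phi_g|^2$ can be negative, which destroys convexity in $\mu$. We get
around this by replacing $|\Phi_\mu|^2$ with the characteristic function of a second measure.
Define the convex set
\[
\cC:=\big\{(\mu,\lambda)\text{ probability measures}:\ \Phi_\lambda\text{ is real and }
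\Phi_\lambda\ge|\Phi_\mu|^2\big\}.
\]
It contains $(\mu,\mu*\check\mu)$ for every $\mu$, where $\check\mu$ is the reflection of $\mu$.
Our contrast is affine in $(\mu,\lambda)$:
\[
\hat Q_T(\mu,\lambda):=\re\int_{B_T}\Big[\hat\Phi_Z\overline{\hat\Phi_Z'}
-\Phi_\mu\big(\hat\Phi_U\overline{\hat\Phi_Z'}+\hat\Phi_U'\overline{\hat\Phi_Z}\big)
+\Phi_\lambda\,\hat\Phi_U\overline{\hat\Phi_U'}\Big]dt .
\]
Its expectation is
\begin{equation}\label{eq:Q}
Q_T(\mu,\lambda)=\int_{B_T}|\Phi_h-\Phi_g\Phi_\mu|^2dt
+\int_{B_T}|\Phi_g|^2\big(\Phi_\lambda-|\Phi_\mu|^2\big)dt .
\end{equation}
The last term is nonnegative on $\cC$ and vanishes for $\lambda=\mu*\check\mu$. The relaxation
therefore does not change the infimum.

It is essential that $\Phi_\lambda$ is a characteristic function, and not an arbitrary function
with values in $[0,1]$. As in convex aggregation \cite{JN00}, a supremum over measures reduces to
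a supremum over translations, which costs only a logarithm.

\subsection{Adaptive estimation}
\paragraph{Grid on $T$}
Let $\mathcal T_n$ be the set of the $T\in\{1,2,4,\dots\}$ such that $T^d\le n^2$, and set
\[
\tau_T:=\frac{L^2\,T^{d/2}}{n},\qquad \pen_T:=\sqrt{L\,\tau_T}.
\]

\paragraph{Decision rule}
For $u\ge0$, consider the convex set
\[
\cC_n(u):=\big\{(\mu,\lambda)\in\cC:\ \hat Q_T(\mu,\lambda)\le(u+\pen_T)^2\ \text{ for all }
T\in\mathcal T_n\big\}.
\]
We define $\hat\Delta_n:=\inf\{u\ge0:\cC_n(u)\neq\emptyset\}$, and we let $\hat\mu_n$ be the first
component of any element of $\cC_n(\hat\Delta_n+1/n)$.

\subsubsection{Concentration inequality}
\begin{pro}\label{prop:conc}
Assume that $g$ and $h$ are bounded by $R$. Fix $T\in\mathcal T_n$ and
$(\mu^\star,\lambda^\star)\in\cC$. There is a constant $C=C(R,d)$ such that, with probability at
least $1-Cn^{-2}$,
\begin{align}
\Big|\sqrt{\hat Q_T(\mu^\star,\lambda^\star)_+}-\sqrt{Q_T(\mu^\star,\lambda^\star)}\Big|
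&\le C\sqrt{\tau_T},\label{eq:point}\\
\sup_{(\mu,\lambda)\in\cC}\Big|\sqrt{\hat Q_T(\mu,\lambda)_+}-\sqrt{Q_T(\mu,\lambda)}\Big|
&\le C\sqrt{\tau_T+LD_n(g)/n}.\label{eq:unif}
\end{align}
\end{pro}

\begin{proof}
All integrals and $\mathbb{L}^2$ norms in $t$ are taken over $B_T$. We apply Lemma \ref{lem:sup}
a bounded number of times, and we work on the intersection of the corresponding events.

\step{Step 1: decomposition.}
Let $\varepsilon:=\hat\Phi_Z-\Phi_h$ and $\zeta:=\hat\Phi_U-\Phi_g$, and define $\varepsilon'$ and
$\zeta'$ from the second halves. These four errors are independent. Set
\[
\phi_1:=\Phi_h-\Phi_g\Phi_\mu,\qquad
\phi_2:=\Phi_g\Phi_\lambda-\Phi_h\overline{\Phi_\mu}
=\Phi_g\big(\Phi_\lambda-|\Phi_\mu|^2\big)-\phi_1\overline{\Phi_\mu}.
\]
Since $0\le\Phi_\lambda-|\Phi_\mu|^2\le1$, Equation \eqref{eq:Q} gives $\|\phi_1\|_2\le\sqrt{Q_T}$
and $\|\phi_2\|_2\le2\sqrt{Q_T}$. Expanding the contrast yields $\hat Q_T-Q_T=\re(S_1+S_2)$, where
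\[
S_1:=\int\overline{\phi_1}(\varepsilon+\varepsilon')+\int\overline{\phi_2}(\zeta+\zeta'),\qquad
S_2:=\int\Big[\varepsilon\overline{\varepsilon'}
-\Phi_\mu\big(\zeta\overline{\varepsilon'}+\zeta'\overline{\varepsilon}\big)
+\Phi_\lambda\zeta\overline{\zeta'}\Big].
\]

\step{Step 2: the quadratic term.}
Each of the four terms of $S_2$ is the average, against a probability measure in $x$, of a
function like $\int\zeta\overline{\varepsilon'}e^{2\pi\ii t\cdot x}dt$, built on two independent
errors. Put $\phi:=\overline{\varepsilon'}\un_{B_T}$. By \eqref{eq:L2}, and by \eqref{eq:sup}
applied to the function $\un_{B_T}$,
\[
\|\phi\|_2\le C\sqrt{T^dL/n},\qquad\|\phi^\vee\|_\infty\le C\big(\sqrt{T^dL/n}+T^dL/n\big).
\]
We now apply \eqref{eq:sup} to $\zeta$, conditionally on $\varepsilon'$, and treat the other terms
in the same way. Since $T^d\le n^2$, we obtain uniformly on $\cC$
\[
|S_2|\le C\Big(\frac{T^{d/2}L}{n}+\frac{T^{d/2}L^{3/2}}{n^{3/2}}+\frac{T^dL^2}{n^2}\Big)\le C\tau_T .
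\]

\step{Step 3: the linear term at a fixed pair.}
For a deterministic $\phi$ supported in $B_T$, we have $\|\phi^\vee\|_\infty\le CT^{d/2}\|\phi\|_2$.
The right-hand side of \eqref{eq:sup} is then at most $Cw_T\|\phi\|_2$, where
\[
w_T:=\sqrt{L/n}+T^{d/2}L/n\le2\sqrt{\tau_T}.
\]
Hence $|S_1|\le C\sqrt{\tau_TQ_T}$ at the pair $(\mu^\star,\lambda^\star)$.

\step{Step 4: the linear term uniformly.}
Let $D:=D_n(g)$ and $E:=E_g(D)$, and let $V$ attain the infimum in \eqref{eq:D}. By the
Cauchy--Schwarz inequality and \eqref{eq:L2}, the frequencies in $V$ contribute at most
$C\sqrt{Q_T}\sqrt{DL/n}$ to $S_1$.

Outside $V$, each of $\overline{\phi_1}$ and $\overline{\phi_2}$ is a difference of two terms. Each
term is $\overline{\Phi_g}$ or $\overline{\Phi_h}$ times the characteristic function of a
probability measure. We apply \eqref{eq:sup} to the two deterministic functions
$\overline{\Phi_g}\un_{B_T\setminus V}$ and $\overline{\Phi_h}\un_{B_T\setminus V}$. The first has
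norm at most $E$. Since $\Phi_h=\phi_1+\Phi_g\Phi_\mu$, the second has norm at most
$E+\sqrt{Q_T(\mu,\lambda)}$ for every $(\mu,\lambda)\in\cC$. These frequencies therefore contribute
at most $Cw_T(E+\sqrt{Q_T})$. Finally, $E\le D/\sqrt n$ and $E\le\|g\|_2\le\sqrt R$, so
$w_TE\le\sqrt L\,D/n+\sqrt R\,\tau_T$.

\medskip
In both cases we have proved $|\hat Q_T-Q_T|\le r\sqrt{Q_T}+r^2$, where $r$ has the order of the
announced bound. This implies $|\sqrt{(\hat Q_T)_+}-\sqrt{Q_T}|\le2r$, as one sees by treating
$\sqrt{Q_T}\ge r$ and $\sqrt{Q_T}<r$ separately.
\end{proof}

\subsubsection{Proof of Theorem \ref{theo:upper}}
Choose $\mu^\star$ with $\|h-g*\mu^\star\|_2\le\Delta(g,h)+1/n$, and set
$\lambda^\star:=\mu^\star*\check\mu^\star$. The grid has $O(L)$ elements. For $n\ge n_0(R,d)$, the
conclusions of Proposition \ref{prop:conc} thus hold for all $T\in\mathcal T_n$ with probability
at least $1-1/n$. After increasing $n_0$, Inequality \eqref{eq:point} gives
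\[
\sqrt{\hat Q_T(\mu^\star,\lambda^\star)_+}\le\Delta(g,h)+\frac1n+C\sqrt{\tau_T}\le\Delta(g,h)+\pen_T .
\]
Hence $(\mu^\star,\lambda^\star)\in\cC_n(\Delta(g,h))$, and $\hat\Delta_n\le\Delta(g,h)$.

Assume now that $g,h\in\Hs(R)$, and take $T\in\mathcal T_n$ with $T\le n^{2/(4s+d)}<2T$. The
frequencies outside $B_T$ contribute at most $2RT^{-s}$ to $\|h-g*\mu\|_2$. By \eqref{eq:Q} and
\eqref{eq:unif}, every $(\mu,\lambda)\in\cC_n(u)$ satisfies
\begin{equation}\label{eq:oracle}
\|h-g*\mu\|_2\le u+\pen_T+C\sqrt{\tau_T+LD_n(g)/n}+2RT^{-s}\le u+CL^{3/2}r_n(g).
\end{equation}
Taking $u=\hat\Delta_n+1/n$ ends the proof. \hfill$\square$

\begin{rem}[Percentage of positive cells]
Let $\bar p:=\sup\{\mu(\{0\}):(\mu,\lambda)\in\cC_n(0)\}$. Under \eqref{eq:atomic}, we may take
for $\mu^\star$ the law of $AX$. Then $p\le\bar p$ with probability at least $1-1/n$, for
$n\ge n_0(R,d)$, every $f$, and every noise bounded by $R$. If moreover $g\in\Hs(R)$ and $\Phi_g$
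does not vanish, then $\bar p\to p$ in probability. Indeed, \eqref{eq:oracle} forces the measures
of $\cC_n(0)$ to converge weakly to $\mu^\star$, and $\mu\mapsto\mu(\{0\})$ is upper
semicontinuous. We do not claim that $\bar p$ has an optimal rate. For a known noise, bounds
obtained by optimizing over a confidence set are studied in \cite{IW}.
\end{rem}

\begin{rem}[Computation]
On the torus, one may restrict $\mu$ and $\lambda$ to the grid $n^{-3}\ZZ^d/\ZZ^d$, and impose the
constraint in $\cC$ only on the largest $B_T$. Rounding $\mu^\star$ changes $\sqrt{Q_T}$ by
$O(1/n)$, so the proof is unchanged. For fixed $d$, each $\cC_n(u)$ is then described by a
second-order cone program of size polynomial in $n$.
\end{rem}

\section{Lower bounds}\label{sec:lower}
Here $g$ is known, so the control sample carries no information. In each proof we build two priors
on $h$. With probability $1-o(1)$, the first is carried by $H_0$ and the second by the densities of
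$\Hs(R)$ with $\Delta(g,h)\ge\rho$. If the two resulting laws of $(Z_1,\dots,Z_{2n})$ are at total
variation distance at most $1/4$, then $\rho_n^*(g)\ge\rho$ for large $n$.

\subsection{The goodness-of-fit term}
The next result contains Theorem \ref{theo:line}(i). It adapts the construction of \cite{Ingster},
with alternatives that must be far from the whole set $\{g*\mu\}$.

\begin{pro}\label{prop:gof}
Let $g\in\Hs(R_0)$ on $\RR^d$ or $\TT^d$, and let $R\ge R_1(R_0,s,d)$. For large $n$, we have
$\rho_n^*(g)\ge c\,n^{-2s/(4s+d)}$. On the torus, $c$ and the threshold on $n$ depend only on
$(R_0,s,d)$.
\end{pro}

\begin{proof}
Let $h_\star:=g*\mu_0$, where $\mu_0$ is uniform on the torus or on a large cube of $\RR^d$. Then
$h_\star\ge c$ on $[0,1]^d$, and $h_\star=1$ in the case of the torus.

Let $\varphi$, with $\|\varphi\|_2=1$, be the $k$-th iterated Laplacian of a smooth function
supported in $(0,1)^d$, where $2k\ge s$. For an integer $M$ and signs $\omega_j$, set
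\[
\varphi_\omega(x):=\sum_{j\in\{0,\dots,M-1\}^d}\omega_j\,\varphi(Mx-j).
\]
The bumps have disjoint supports. Hence $\|\varphi_\omega\|_2=1$ and
$\||t|^{\pm2k}\Phi_{\varphi_\omega}\|_2\le CM^{\pm2k}$. H\"older's inequality then gives
$\||t|^{\pm s}\Phi_{\varphi_\omega}\|_2\le C_1M^{\pm s}$.

Put $h_\omega:=h_\star+(2C_1R_0+1)M^{-s}\varphi_\omega$. For large $M$, this is a density of
$\Hs(R_1)$. For every probability measure $\mu$, we have
$|\langle\varphi_\omega,g*\mu\rangle|\le C_1R_0M^{-s}$, and this applies also to $h_\star$. It follows
that $\langle\varphi_\omega,h_\omega-g*\mu\rangle\ge M^{-s}$, so $\Delta(g,h_\omega)\ge M^{-s}$.

Take independent uniform signs. The $\chi^2$ divergence between the mixture of the
$h_\omega^{\otimes2n}$ and $h_\star^{\otimes2n}$ satisfies
\[
1+\chi^2=\EE\Big(1+\sum_j\omega_j\omega_j'\alpha_j\Big)^{2n}\le\prod_j\cosh(2n\alpha_j)
\le\exp\big(Cn^2M^{-4s-d}\big),
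\]
where $\omega'$ is an independent copy of $\omega$, and $0\le\alpha_j\le CM^{-2s-d}$ is the
$\chi^2$ norm of the $j$-th perturbation. We conclude with $M=\lceil C'n^{2/(4s+d)}\rceil$ and
$C'$ large.
\end{proof}

\subsection{Ordinary smooth noise: proof of Theorem \ref{theo:line}(ii)}
We use a mixing measure with a hole. The noise fills the hole, and small negative masses placed
inside it cannot be detected.

\step{Step 1: construction.}
Let $I:=[0,\ell]$ with $\ell:=1/(4A_1)$, and let $\mu_0$ be the Cauchy law conditioned to lie
outside $I$. Every interval of length $\ell$ has $g$-mass at most $1/4$, and some bounded interval
has $g$-mass at least $1/2$. Therefore $g*\mu_0(z)\ge c/(1+z^2)$ for all $z$.

Fix an integer $k\ge\nu+1$. For an integer $m$, set $b:=\ell/(m(k+1))$ and
\[
x_{ij}:=\big(i(k+1)+j+\tfrac12\big)b\in I,\qquad0\le i<m,\quad0\le j\le k .
\]
Let $\kappa_i^+$ (resp.\ $\kappa_i^-$) be the probability measure
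$2^{1-k}\sum_j\binom kj\delta_{x_{ij}}$, where the sum runs over even (resp.\ odd) $j$. For a small
constant $\epsilon>0$ and $\xi\in[-1,1]^m$, define
\[
\mu_\xi:=(1-\epsilon)\mu_0+\frac{\epsilon}{m}\sum_i\big[\xi_i\kappa_i^++(1-\xi_i)\kappa_i^-\big],
\qquad h_\xi:=g*\mu_\xi .
\]
Then $h_\xi=h_\star+\sum_i\xi_iv_i$, where $v_i:=\frac{\epsilon}{m}g*(\kappa_i^+-\kappa_i^-)$ and
$h_\star\ge c/(1+z^2)$. We draw the $\xi_i$ independently from the measure $\pi_0$ or $\pi_1$ of
Lemma \ref{lem:moments}, with $\theta=1/(2L^2)$. Under $\pi_0$, $\mu_\xi$ is a probability measure,
so $H_0$ holds.

\step{Step 2: the two priors cannot be distinguished.}
The tail condition on $g$ gives
\[
\Big|\sum_i\xi_iv_i(z)\Big|\le2\epsilon\sup_{x\in I}g(z-x)\le h_\star(z)/2
\]
when $\epsilon$ is small. Thus $h_\xi$ is a density. It belongs to $\Hs(2R_0)$, because $\mu_\xi$
has total variation norm at most $2$.

The Fourier transform of $\kappa_i^+-\kappa_i^-$ is
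$2^{1-k}e^{2\pi\ii tx_{i0}}(1-e^{2\pi\ii tb})^k$. This function and its derivative are bounded by
$C\min(1,|bt|)^{k-1}$. By the Parseval identity,
\[
\int\frac{v_i^2}{h_\star}\le C\int(1+z^2)v_i^2
\le\frac{C}{m^2}\int(1+|t|)^{-2\nu}\min(1,|bt|)^{2k-2}dt\le Cm^{-2\nu-1}.
\]
We take $m=\lceil C'n^{1/(2\nu+1)}\rceil$ with $C'$ large, so that this is at most $1/(4n)$. By
Lemma \ref{lem:hybrid}, the total variation distance between the two mixtures tends to $0$.

\step{Step 3: distance to the model.}
Under $\pi_1$, the set $S:=\{i:\xi_i=-\theta\}$ has at least $m/4$ elements with probability
$1-o(1)$. Let $\varphi_0\ge0$ be smooth and supported in $(-1/2,1/2)$, with $\varphi_0(0)=1$. Set
$\varphi(x):=\sum_{i\in S}\varphi_0((x-x_{i0})/b)$. Then $\int\varphi\,d\mu_\xi\le-c\,\theta$,
whereas $\int\varphi\,d\mu\ge0$ for every probability measure $\mu$.

We have $\|\varphi^{(j)}\|_2\le C_jm^j$ for every integer $j\ge0$. By interpolation and the lower
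bound on $|\Phi_g|$, this gives $\|\Phi_\varphi/\Phi_g\|_2\le Cm^\nu$. Hence
\[
c\,\theta\le\int\varphi\,d(\mu-\mu_\xi)\le Cm^\nu\,\|g*\mu-h_\xi\|_2 .
\]
We obtain $\Delta(g,h_\xi)\ge c\,\theta m^{-\nu}\ge cL^{-2}n^{-\nu/(2\nu+1)}$. \hfill$\square$

\subsection{Arbitrary spectrum on the torus}
The last step above uses a localized test function, and thus a lower bound on $|\Phi_g|$ at all
frequencies. For a general noise we only have an arbitrary set of usable frequencies. We work
instead near the extreme point $\mu=\delta_0$, where almost all cells are negative. An argument
from additive combinatorics then replaces localization.

Keep one element of each pair $\pm t$ of nonzero frequencies. List them as $t_1,t_2,\dots$ so that
$\sigma_j:=|\Phi_g(t_j)|$ is nonincreasing, ignoring the zeros of $\Phi_g$ if it has infinitely many
nonzero values. Set
\[
\cE(J)^2:=\sum_{j>J}\sigma_j^2=\tfrac12E_g(2J+1)^2 .
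\]
In this subsection, all constants and all $o(1)$ terms are uniform in $g$ and depend only on
$(R_0,s,d)$.

\begin{pro}\label{prop:block}
Let $g\in\Hs(R_0)$ with $g\ge1/R_0$, let $R\ge2R_0$, and let $n$ be large. If an integer
$m\ge L^{18}$ satisfies $\cE(m)\ge m/\sqrt n$, then, with $J:=\lfloor mL^{-17}\rfloor$,
\[
\rho_n^*(g)\ge c\,L^{-7}\sqrt{\frac mn}\;\frac{\cE(m)}{\cE(J)} .
\]
\end{pro}

\begin{proof}
Since $\cE(0)^2\le\|g\|_2^2\le R_0$, we have $m\le\sqrt{R_0n}\le n$.

\step{Step 1: a block of frequencies.}
The Sobolev condition gives $\cE(K)\le CK^{-s/d}$. Hence at least half of $\cE(m)^2$ comes from
indices $j\le n^C$. These are covered by $O(L)$ dyadic blocks $(K,2K]$ with $K\ge m$, and such a
block contributes at most $K\sigma_K^2$. So some $K\in[m,n^C]$ satisfies
$K\sigma_K^2\ge c\,\cE(m)^2/L$. Set
\[
\Lambda:=\{t_j:J<j\le K\},\qquad N:=|\Lambda|,\qquad\sigma:=\sigma_K .
\]
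Then
\begin{equation}\label{eq:block}
N\ge m/2,\qquad N\sigma^2\ge c\,\cE(m)^2/L,\qquad|\Phi_g|\ge\sigma\ \text{ on }\Lambda .
\end{equation}
In particular $\sigma\ge n^{-C}$. As $|t_j|^s\sigma_j\le R_0$, we get $|t_j|\le n^C$ for all $j\le K$.
All the functions of $x$ considered below therefore have Lipschitz constants polynomial in $n$,
and we control their suprema on nets of polynomial size. Let $\Lambda'\subset\Lambda$ be the subset
given by Lemma \ref{lem:additive}, and let $\psi_x$, $\bar\psi_x$ be as in that lemma.

\step{Step 2: construction.}
We use point masses from which the $J$ strongest frequencies have been removed:
\[
\kappa_x:=\tfrac12(\delta_x+\delta_{-x})-\big[1+P(x,y)\big]dy,\qquad
P(x,y):=2\sum_{j\le J}\cos(2\pi t_j\cdot x)\cos(2\pi t_j\cdot y).
\]
The Fourier transform of $\kappa_x$ vanishes at $0,\pm t_1,\dots,\pm t_J$, and equals
$\cos(2\pi t\cdot x)$ elsewhere.

Let $x_1,\dots,x_m$ be independent and uniform on $\TT^d$. Independently, draw $\xi_1,\dots,\xi_m$
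i.i.d.\ from the measure $\pi_0$ or $\pi_1$ of Lemma \ref{lem:moments}, with $\theta:=L^{-6}$. The
weight $w$ of that lemma is at most $2L^{-8}$. Under either prior, with probability $1-o(1)$, at
most $3mL^{-8}$ of the $\xi_i$ come from the component of weight $w$.

For a constant $C_1\ge3$ chosen below, define
\[
\epsilon:=\frac{1}{8R_0^2},\qquad a:=\frac{\epsilon}{\cE(J)\sqrt n},\qquad\eta:=C_1\,a\,mL^{-8},
\]
\[
\mu_\xi:=(1-\eta)\delta_0+\eta\,dy+a\sum_{i=1}^m\xi_i\kappa_{x_i},\qquad h_\xi:=g*\mu_\xi .
\]
Our assumption on $m$ gives $am\le\epsilon$, so $\eta\le1$ for large $n$.

Given $\xi$, the variables $\xi_iP(x_i,y)$ are independent, centered and bounded by $2J$, with
variance at most $2J$. The Bernstein inequality on a net gives, with probability $1-o(1)$,
\[
\sup_y\Big|\sum_i\xi_iP(x_i,y)\Big|\le C\big(\sqrt{mJL}+JL\big)\le CmL^{-8}.
\]
Under $\pi_0$ we also have $\xi_i\ge0$ and $\sum_i\xi_i\le3mL^{-8}$. If $C_1$ is large enough, the
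absolutely continuous part of $\mu_\xi$ is then nonnegative. So, with probability $1-o(1)$ under
$\pi_0$, $\mu_\xi$ is a probability measure and $H_0$ holds.

\step{Step 3: the two priors cannot be distinguished.}
The vectors $u_i:=(\sqrt2\cos(2\pi t_j\cdot x_i))_{j\le J}$ satisfy $\EE u_iu_i^{\mathsf T}=\mathrm{Id}$
and $|u_i|^2\le2J$. By the matrix Chernoff inequality, $\|\sum_iu_iu_i^{\mathsf T}\|_{\mathrm{op}}\le2m$
with probability $1-o(1)$. We condition on this event. For \emph{every} $\xi\in[-1,1]^m$, it gives
\[
\Big\|\sum_i\xi_iP(x_i,\cdot)\Big\|_2=\Big|\sum_i\xi_iu_i\Big|\le\sqrt2\,m .
\]
Hence $a\sum_i\xi_i\kappa_{x_i}$ has total variation norm at most $4am\le4\epsilon$.

Write $h_\xi=h_\star+\sum_i\xi_iv_i$, with $h_\star:=(1-\eta)g+\eta\ge1/R_0$ and
$v_i:=a\,g*\kappa_{x_i}$. Then
\[
\Big|\sum_i\xi_iv_i\Big|\le4\epsilon R_0\le\frac{h_\star}{2},\qquad
\int\frac{v_i^2}{h_\star}\le2R_0a^2\cE(J)^2\le\frac1{4n}.
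\]
So $h_\xi$ is a density of $\Hs(2R_0)$. Lemma \ref{lem:hybrid}, applied conditionally on the $x_i$,
shows that the total variation distance between the two mixtures tends to $0$.

\step{Step 4: a separating functional.}
Under $\pi_1$, write $\xi_i=\theta\omega_i+\xi_i'$. Here $\omega_i\in\{-1,0,1\}$ is symmetric with
$\PP(\omega_i=0)=w$, and $\xi_i'\in[0,1]$ vanishes unless $\omega_i=0$. Set
\[
b(t):=\sum_i\omega_i\cos(2\pi t\cdot x_i).
\]
We claim that, for some $\gamma=cL^{-3/2}$ and with probability $1-o(1)$,
\begin{gather}
\frac{mN}{7}\le\sum_{t\in\Lambda'}b(t)^2\le mN,\qquad\Big|\sum_{t\in\Lambda}b(t)\Big|\le LN,
\label{eq:b1}\\
\gamma\,\Big|\sum_{t\in\Lambda'}b(t)\psi_x(t)\Big|\le N\Big(\bar\psi_x+\frac1n\Big)
\qquad\text{for all }x\in\TT^d.\label{eq:b2}
\end{gather}
The functions $\sqrt2\cos(2\pi t\cdot x)$, $t\in\Lambda$, are orthonormal. The first sum in
\eqref{eq:b1} therefore has mean $(1-w)m|\Lambda'|/2$ and variance at most $mN^2+m^2N$. The second
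has second moment at most $mN/2\le N^2$. Since $|\Lambda'|\ge N/3$, the Chebyshev inequality
proves \eqref{eq:b1}.

For fixed $x$, the sum in \eqref{eq:b2} is $\sum_iY_i$, where
$Y_i:=\omega_i\sum_{t\in\Lambda'}\psi_x(t)\cos(2\pi t\cdot x_i)$. These variables are independent,
centered and bounded by $N\bar\psi_x$. By Lemma \ref{lem:additive},
\[
\sum_i\EE Y_i^2\le m\sum_{t\in\Lambda'}\psi_x(t)^2\le CmL^2N\bar\psi_x^2\le CL^2N^2\bar\psi_x^2 .
\]
The Bernstein inequality bounds $|\sum_iY_i|$ by $CL^{3/2}N\bar\psi_x$ simultaneously on a net of
polynomial size. The term $1/n$ in \eqref{eq:b2} absorbs the discretization error.

For a signed measure $\mu$ of total mass $1$, define the affine functional
\[
\cL(\mu):=\sum_{t\in\Lambda}\big(1+\gamma\,b(t)\un_{\Lambda'}(t)\big)\big(1-\re\Phi_\mu(t)\big).
\]
We have $\cL(\delta_x)=N\bar\psi_x+\gamma\sum_{t\in\Lambda'}b(t)\psi_x(t)$. By \eqref{eq:b2} and
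averaging over $x$,
\begin{equation}\label{eq:Lnull}
-N/n\le\cL(\mu)\le5N\qquad\text{for every probability measure }\mu .
\end{equation}

\step{Step 5: distance to the model.}
With probability $1-o(1)$, we have $a\sum_i\xi_i'\le3amL^{-8}\le\eta$. Then
\[
\mu':=\frac1\eta\Big[a\sum_i\xi_i'\delta_{x_i}+\Big(\eta-a\sum_i\xi_i'\Big)dy\Big]
\]
is a probability measure, and for $t\in\Lambda$,
\[
1-\Phi_{\mu_\xi}(t)=\eta\big(1-\re\Phi_{\mu'}(t)\big)-a\theta\,b(t).
\]
By \eqref{eq:b1} and \eqref{eq:Lnull},
\[
\cL(\mu_\xi)\le5\eta N+a\theta LN-\frac{a\theta\gamma\,mN}{7}\le-\frac{a\theta\gamma\,mN}{8}.
\]
The last inequality holds for large $n$, because $\theta\gamma\asymp L^{-15/2}$, whereas
$\eta\asymp amL^{-8}$ and $m\ge L^{18}$.

Now let $\mu$ be any probability measure. As $a\ge\epsilon/\sqrt{R_0n}$, the term $N/n$ in
\eqref{eq:Lnull} is negligible. The Cauchy--Schwarz inequality and $\gamma\sqrt m\ge1$ give
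\[
\frac{a\theta\gamma\,mN}{9}\le\cL(\mu)-\cL(\mu_\xi)
\le\frac{2\gamma\sqrt{mN}}{\sigma}\,\|g*\mu-h_\xi\|_2 .
\]
Thus $\Delta(g,h_\xi)\ge c\,a\theta\sigma\sqrt{mN}$. Inserting the values of $a$ and $\theta$ and
using \eqref{eq:block} gives the result.
\end{proof}

\subsubsection{Proof of Theorem \ref{theo:torus}}
Let $D:=D_n(g)$. If $D\le n^{d/(4s+d)}$, then $r_n(g)\le2n^{-2s/(4s+d)}$ and Proposition
\ref{prop:gof} suffices. Otherwise $r_n(g)\le2\sqrt{D/n}$, and we set $m_0:=\lfloor(D-2)/2\rfloor$. By
the minimality of $D$,
\[
\sqrt2\,\cE(m_0)=E_g(2m_0+1)\ge E_g(D-1)>\frac{D-1}{\sqrt n}\ge\frac{2m_0}{\sqrt n}.
\]
Hence $\cE(m)\ge m/\sqrt n$ for every $m\le m_0$.

Define $m_{i+1}:=\lfloor m_iL^{-17}\rfloor$ for $0\le i<I$, where $I:=\lceil\sqrt{L/\log L}\,\rceil$.
For large $n$, all the $m_i$ satisfy $m_i\ge De^{-C\sqrt{L\log L}}\ge L^{18}$. Moreover,
\[
\prod_{i=0}^{I-1}\frac{\cE(m_i)}{\cE(m_{i+1})}=\frac{\cE(m_0)}{\cE(m_I)}\ge(R_0n)^{-1/2}.
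\]
One of these ratios is therefore at least $(R_0n)^{-1/(2I)}\ge e^{-C\sqrt{L\log L}}$. We apply
Proposition \ref{prop:block} with the corresponding $m_i$. \hfill$\square$

\subsubsection{Proof of Corollary \ref{cor:worst}}
The Sobolev condition gives $E_g(D)\le CD^{-s/d}$, so $D_n(g)\le Cn^{d/(2s+2d)}$. The upper bound
then follows from Theorem \ref{theo:upper}. For $s\le d/2$, the lower bound is Proposition
\ref{prop:gof}.

For $s>d/2$, let $t_1,\dots,t_{2m}$ be the shortest nonzero frequencies up to sign, and consider
\[
g(x):=1+\epsilon\,m^{-1/2-s/d}\sum_{j\le2m}\omega_j\cos(2\pi t_j\cdot x).
\]
By the Hoeffding inequality on a net, some choice of signs $\omega_j$ gives
$\|g-1\|_\infty\le Cm^{-s/d}\sqrt{\log m}$. For a small constant $\epsilon$ and large $m$, we thus
have $g\in\Hs(R_0)$ and $g\ge1/2$. Furthermore $\cE(m)=\epsilon m^{-s/d}/2$ and
$\cE(0)=\sqrt2\,\cE(m)$. Proposition \ref{prop:block} applies with $m=\lfloor c\,n^{d/(2s+2d)}\rfloor$
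and gives $\rho_n^*(g)\ge cL^{-7}\sqrt{m/n}$. \hfill$\square$

\appendix
\section{Technical results}\label{sec:app}

\subsection{Classical inequalities}
Let $Y_1,\dots,Y_m$ be independent and centered, and let $v\ge\sum_i\EE|Y_i|^2$. Besides the
Hoeffding and bounded differences inequalities \cite{BLM}, we use the following results, in which
$C$ is universal.
\begin{itemize}
\item \emph{Bernstein} \cite{BLM}. If the $Y_i$ are real and $|Y_i|\le B$, then
$\PP\big(|\sum_iY_i|>C(\sqrt{vx}+Bx)\big)\le2e^{-x}$ for all $x>0$.
\item \emph{Rosenthal} \cite{Pinelis}. For $q\ge2$,
$(\EE|\sum_iY_i|^q)^{1/q}\le C\sqrt{qv}+Cq(\sum_i\EE|Y_i|^q)^{1/q}$.
\item \emph{Matrix Chernoff} \cite[Theorem 1.1]{Tropp}. Let $u_1,\dots,u_m\in\RR^J$ be independent,
with $\EE u_iu_i^{\mathsf T}=\mathrm{Id}$ and $|u_i|^2\le B$. Then
$\PP(\|\sum_iu_iu_i^{\mathsf T}\|_{\mathrm{op}}\ge2m)\le J(e/4)^{m/B}$.
\end{itemize}

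\subsection{Uniform control over translations}
For a function $\phi$ of the frequency, we write $\phi^\vee(x):=\int\phi(t)e^{2\pi\ii t\cdot x}dt$.

\begin{lem}\label{lem:sup}
Let $Y_1,\dots,Y_n$ be i.i.d.\ in $\GG$, with a density bounded by $R$. Let $\varepsilon$ be the
difference between their empirical and true characteristic functions. Let $T\in\mathcal T_n$, let
$\phi\in\mathbb{L}^2$ be supported in $B_T$, and let $V$ have finite measure. For some $C=C(R,d)$,
each of the following holds with probability at least $1-n^{-2}$:
\begin{align}
\|\varepsilon\un_V\|_2&\le C\sqrt{|V|L/n},\label{eq:L2}\\
\sup_{x\in\GG}\Big|\int\phi(t)\varepsilon(t)e^{2\pi\ii t\cdot x}dt\Big|
&\le C\Big(\|\phi\|_2\sqrt{L/n}+\|\phi^\vee\|_\infty L/n\Big).\label{eq:sup}
\end{align}
\end{lem}

\begin{proof}
The norm in \eqref{eq:L2} has mean at most $\sqrt{|V|/n}$. Changing one observation changes it by
at most $2\sqrt{|V|}/n$. The bounded differences inequality gives \eqref{eq:L2}.

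The function in \eqref{eq:sup} is $F(x):=\frac1n\sum_i[\phi^\vee(Y_i+x)-\EE\phi^\vee(Y_i+x)]$. Let
$v(x):=\EE|\phi^\vee(Y_1+x)|^2$. Then $v\le R\|\phi\|_2^2$ and $\int v=\|\phi\|_2^2$, so
$\int v^{q/2}\le(R\|\phi\|_2^2)^{q/2}$ for $q\ge2$. Also
$\int\EE|\phi^\vee(Y_1+x)|^qdx=\|\phi^\vee\|_q^q$, and
$\|\phi^\vee\|_q\le\|\phi\|_2+\|\phi^\vee\|_\infty$. We take $q=2L$ and integrate the Rosenthal
inequality in $x$. Since $n^{1/q}\le e$, we obtain
\[
\big(\EE\|F\|_q^q\big)^{1/q}\le C\Big(\|\phi\|_2\sqrt{L/n}+\|\phi^\vee\|_\infty L/n\Big).
\]
The spectrum of $F$ lies in $B_T$. Hence $F=F*K_T$ for a de la Vall\'ee Poussin kernel with
$\|K_T\|_1\le C$ and $\|K_T\|_\infty\le CT^d$. H\"older's inequality gives
$\|F\|_\infty\le CT^{d/q}\|F\|_q$, and $T^{d/q}\le e$. We conclude by the Markov inequality, using
$e^{-q}\le n^{-2}$.
\end{proof}

\subsection{Priors with matching moments}
\begin{lem}\label{lem:moments}
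Let $0<\theta\le1/(2L^2)$. There are probability measures $\pi_0',\pi_1'$ on $[0,1]$ and a number
$w\le\min(2L^4\theta^2,1/3)$ such that
\[
\pi_0:=(1-w)\delta_0+w\pi_0'\qquad\text{and}\qquad
\pi_1:=(1-w)\frac{\delta_\theta+\delta_{-\theta}}{2}+w\pi_1'
\]
have the same moments up to order $L$.
\end{lem}

\begin{proof}
Let $P$ be a polynomial of degree at most $L$, bounded by $1$ on $[0,1]$. The Markov inequality
for polynomials gives $|P^{(j)}(0)|\le(2L^2)^j$. Therefore
\[
\Big|\frac{P(\theta)+P(-\theta)}{2}-P(0)\Big|\le\cosh(2L^2\theta)-1\le4L^4\theta^2 .
\]
By the Hahn--Banach and Riesz theorems, this linear form in $P$ is represented by a signed measure
$\Omega_+-\Omega_-$ on $[0,1]$ of total variation norm at most $4L^4\theta^2$. The form vanishes on
constants, so $\Omega_+$ and $\Omega_-$ have the same mass, which is at most $2L^4\theta^2\le1/2$.
It remains to normalize $\delta_0+\Omega_+$ and $\frac12(\delta_\theta+\delta_{-\theta})+\Omega_-$.
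\end{proof}

The next lemma does not require the perturbations to be orthogonal.

\begin{lem}\label{lem:hybrid}
Let $h_\star$ be a density and $m\le n$. Let $v_1,\dots,v_m$ have zero integral and satisfy
$\int v_i^2/h_\star\le1/(4n)$. Assume that $|\sum_i\xi_iv_i|\le h_\star/2$ for all $\xi\in[-1,1]^m$,
and set $h_\xi:=h_\star+\sum_i\xi_iv_i$. The mixtures of $h_\xi^{\otimes2n}$ under $\pi_0^{\otimes m}$
and under $\pi_1^{\otimes m}$ are at total variation distance at most $m\sqrt{2/(L+1)!}$, which
tends to $0$.
\end{lem}

\begin{proof}
We replace $\pi_0$ by $\pi_1$ one coordinate at a time. At step $i$, we condition on the other
coordinates and set $h_i:=h_\star+\sum_{j\ne i}\xi_jv_j\ge h_\star/2$. The function $u:=v_i/h_i$ is
centered under $h_i$, with variance at most $1/(2n)$. The density of the difference of the two
mixtures with respect to $h_i^{\otimes2n}$ is
\[
\int\prod_{j=1}^{2n}\big(1+\xi u(z_j)\big)\,(\pi_1-\pi_0)(d\xi).
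\]
When the product is expanded, the terms of degree at most $L$ cancel and the others are orthogonal.
The squared $\mathbb{L}^2(h_i^{\otimes2n})$ norm is thus at most
$4\sum_{k>L}\binom{2n}{k}(2n)^{-k}\le8/(L+1)!$. Each step therefore costs at most
$\sqrt{2/(L+1)!}$ in total variation. Finally, $(L+1)!$ grows faster than any power of $n$.
\end{proof}

\subsection{An additive lemma}
The proof uses the standard notion of a dissociated set \cite{TV}. Bounds of this type appear in
the sparsification of codes and Cayley graphs \cite{KPS,HLMPZ}.

\begin{lem}\label{lem:additive}
Let $\Lambda\subset\ZZ^d$ be nonempty, with $|t|\le n^{C_0}$ for all $t\in\Lambda$. Set
\[
\psi_x(t):=1-\cos(2\pi t\cdot x),\qquad\bar\psi_x:=\frac1{|\Lambda|}\sum_{t\in\Lambda}\psi_x(t).
\]
There is a subset $\Lambda'\subset\Lambda$ with $|\Lambda'|\ge|\Lambda|/3$ such that
$\psi_x(t)\le C(C_0,d)\,L^2\,\bar\psi_x$ for all $t\in\Lambda'$ and all $x\in\TT^d$.
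\end{lem}

\begin{proof}
A sequence is dissociated if its subset sums are distinct. The length $k$ of a dissociated
sequence in $\Lambda$ satisfies $2^k\le(2kn^{C_0}+1)^d$. It is therefore at most some integer
$k_0\le CL$.

Draw $W_1,\dots,W_{2k_0}$ independently and uniformly in $\Lambda$, and extract a maximal
dissociated subsequence. Each of the remaining terms, of which there are at least $k_0$, is a
combination of this subsequence with coefficients in $\{-1,0,1\}$. By symmetry, $W_1$ is such a
combination of $W_2,\dots,W_{2k_0}$ with probability at least $1/2$. Let $q(t)$ be the probability
that $t$ is such a combination, and set $\Lambda':=\{t\in\Lambda:q(t)\ge1/4\}$. The mean of $q$ over
$\Lambda$ is at least $1/2$, so $|\Lambda'|\ge|\Lambda|/3$.

When $t$ is such a combination, the triangle inequality gives
\[
|1-e^{2\pi\ii t\cdot x}|\le\sum_{i\ge2}|1-e^{2\pi\ii W_i\cdot x}| .
\]
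Since $\psi_x(t)=\frac12|1-e^{2\pi\ii t\cdot x}|^2$, the Cauchy--Schwarz inequality yields
$\psi_x(t)\le2k_0\sum_{i\ge2}\psi_x(W_i)$ on that event. Taking expectations, we obtain
$q(t)\psi_x(t)\le4k_0^2\,\bar\psi_x$, which proves the lemma.
\end{proof}

\end{document}
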